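# Branching Stars: Graph Building Beyond the LSH Exponent with Data-Oblivious Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

The Stars framework builds similarity graphs by hashing the points and joining each bucket to a few random leaders. Its hash functions are drawn without looking at the data, so its cost appears to be governed by the optimal exponents of locality sensitive hashing: $1/c$ for Jaccard and Hamming distance, and $1/c^2$ for Euclidean distance. We show that it is not. If buckets are hashed again, with branching, until their leaders absorb them, then data-oblivious sketches build two-hop spanners on worst-case data with $n^{1+\rho+o(1)}$ comparisons. Here $\rho=1/(2c-1)$ for Jaccard, angular, Hamming and $\ell_1$ distance, and $\rho=1/(2c^2-1)$ for Euclidean distance. These are the optimal exponents of *data-dependent* hashing. Even unmodified MinHash and SimHash give $\rho=\log_2\frac{2c}{2c-1}<1/c$. A variant that looks only at bucket sizes recovers the exact threshold graph. We also prove that the change is necessary: for Hamming and Jaccard distance, Stars and SortingLSH cannot beat $1/c$ with any data-oblivious keys.

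## 1 Introduction

Similarity graphs on very large datasets are built by hashing, because hashing distributes well. A worker can compute the key of a point from that point and a shared seed. Carey et al. [1] combine this with a sparse output, the *two-hop spanner*, in which similar points need only share a neighbor. Their Stars algorithm hashes the data $R$ times and compares each bucket with a random leader.

The number of repetitions is $R\approx n^\rho$, where $\rho$ is the exponent of the hash family. For data-oblivious families and approximation $c$, the best exponent is $1/c$ in Hamming space and $1/c^2$ in Euclidean space [2, 3, 4]. The better exponents $1/(2c-1)$ and $1/(2c^2-1)$ have been obtained for worst-case data by fitting the hash functions to the dataset, through recursive clustering and recentering [5].

Two side remarks in [1] suggest a way around this. First, in graph building the queries are the data points themselves. Second, their implementation caps the bucket size by splitting oversized buckets at random. We ask what happens if such buckets are hashed again instead:

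> *When the queries are the dataset and the algorithm can react to crowded buckets, does the LSH exponent still govern graph building?*

It does not. The hard case for an oblivious hash is a query at the center of a sphere of far points, and the points of a dataset cannot all be centers of one another. The usual analysis misses this because it counts colliding pairs, which is the second moment of the bucket sizes. The cost of a recursive algorithm is controlled by the moment of order $1+\rho$. By Slepian's inequality, this moment is largest, among well-separated sets, for a regular simplex. The simplex has the geometry of the *random* instance, on which oblivious sketches were already known to be optimal.

Section 3.1 presents the algorithm, *Branching Stars*. It joins every pair at distance at most $r$ by at most two edges, one of length at most $cr$ and the other at most $(c+1)r$. Section 3.2 supplies the sketches, Section 3.3 treats nearest neighbor graphs, and Section 3.4 gives lower bounds. For Jaccard distance and $(r,(c+1)r)$-two-hop spanners, the exponents are as follows.

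| Method | $\rho$ | $c=2$ | $c=3$ | $c=5$ |
|---|---|---|---|---|
| Stars or SortingLSH, best possible oblivious keys | $1/c$ | 0.500 | 0.333 | 0.200 |
| Branching Stars, unmodified MinHash | $\log_2\frac{2c}{2c-1}$ | 0.415 | 0.263 | 0.152 |
| Branching Stars, spherical caps | $\frac1{2c-1}$ | 0.333 | 0.200 | 0.111 |

### 1.1 Related Work

**Oblivious and Data-Dependent Hashing.** Andoni and Razenshteyn [5] achieve $1/(2c^2-1)$ for near neighbor search, and hence for closest pair, and they show that it is optimal for data-dependent hashing [6]. Spherical cap filters [7, 8, 9] were known to reach this exponent obliviously on random instances. We use the same filters, and the new point is that they suffice for building graphs on arbitrary data. This is consistent with O'Donnell, Wu and Zhou [4], whose bound concerns pairwise collision probabilities. Algebraic closest pair algorithms such as [10] are faster when $c$ is near 1, and we do not compete with them.

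**Recursive Hashing.** The closest algorithm to ours is the set similarity join of Christiani, Pagh and Sivertsen [11]. It also branches as a Galton–Watson process and removes points that are similar to much of their bucket. Its running time is bounded through pairwise collision probabilities. Andoni, Razenshteyn and Shekel Nosatzki [12] add pivots near the mean of each node of an LSH Forest [13], and obtain an exponent of about $1/(c\ln4)$ for Hamming near neighbor search. Our bound for unmodified hash functions has the same asymptotics. The potential $|S|^{1+\rho}$, with a choice between splitting a set and removing a dense ball, appears in Indyk's $\ell_\infty$ data structure [14]. The form of our bound for exact graphs parallels output-sensitive LSH [15]. Our use of Gaussian comparison is related to the monotonicity of Rényi entropies under contractions [16].

**Two-Hop Spanners.** Har-Peled, Indyk and Sidiropoulos [17] build Euclidean two-hop spanners from LSH buckets. Andoni, Paez, Singal and Zhang [18] reduce spanner construction to batch near neighbor search, with more hops and a constant-factor loss in stretch. We know of no earlier two-hop construction with the exponents above.

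## 2 Preliminaries

Let $P$ be a set of $n$ points in a metric space $(X,d)$. Fix a radius $r>0$ and a constant $c>1$; hidden constants may depend on $c$. Two distinct points are *near* if their distance is at most $r$, and *far* if it exceeds $cr$. A set is *separated* if all its pairs are far. A *comparison* is one evaluation of $d$.

**LSHable Distances.** We call $d$ *LSHable* if some random hash function satisfies $\Pr[h(x)\ne h(y)]=d(x,y)$ for all $x,y$. Examples are Jaccard distance with MinHash, normalized angle with SimHash, and normalized Hamming distance with bit sampling. For these distances we assume $cr<1$. In the notation of [1], the similarity is $\mu=1-d$.

**Threshold Graphs and Spanners.** The *$r$-threshold graph* consists of all near pairs of $P$.

**Definition 2.1.** An *$(r,r')$-two-hop spanner* is a graph on $P$ whose edges have length at most $r'$, and in which every near pair is joined by a path of at most two edges.

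**Sketches.** A *sketch* is a function $h:X\to U\cup\{\bot\}$. Its *buckets* on a set $S$ are the nonempty sets $S\cap h^{-1}(u)$ for $u\in U$. Points mapped to $\bot$ lie in no bucket. A distribution $\mathcal H$ over sketches is *oblivious* if it depends on $P$ only through $n$. The next definition takes the place of the usual LSH condition.

**Definition 2.2 (Moment-sensitive family).** Let $\rho,p\in(0,1]$. The family $\mathcal H$ is *$(\rho,p)$-moment-sensitive on $P$* if the following hold for $h\sim\mathcal H$.

- **(M1)** Each near pair of $P$ shares a bucket with probability at least $p$.
- **(M2)** Each separated set $T\subseteq P$ satisfies
$$\mathbb E\sum_{u\in U}|T\cap h^{-1}(u)|^{1+\rho}\le \frac p{54}\,|T|^{1+\rho}+|T|.$$

## 3 Graph Building via Branching

All proofs are in the Appendix.

### 3.1 Two-Hop Spanners and Exact Threshold Graphs

Given $\rho$ and $p$, set
$$\kappa=p/54,\qquad \delta=\kappa^{1/\rho},\qquad s=\lceil\delta^{-1}\ln(1/\kappa)\rceil,\qquad b=\lceil 2/p\rceil .$$

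> **Branching Stars**
>
> **Input:** a point set $P$ and a $(\rho,p)$-moment-sensitive family $\mathcal H$.
>
> **Repeat** $\lceil 11\ln n\rceil$ times: run Branch$(P)$. Abort the run just before the sum of $|S|^{1+\rho}$ over its calls would exceed $8n^{1+\rho}$, keeping the edges found so far.
>
> **Branch$(S)$:**
> 1. Draw $s$ independent uniform leaders from $S$. Join each leader to all other points of $S$ within distance $(c+1)r$.
> 2. Let $S'$ be the set of points of $S$ at distance more than $cr$ from every leader.
> 3. Draw independent sketches $h_1,\dots,h_b\sim\mathcal H$. For each $i$ and each bucket $B$ of $h_i$ on $S'$, call Branch$(B)$.

The tree of buckets can be fixed before the data arrive. The data determine only where each point stops descending.

**Theorem 3.1.** *Let $\mathcal H$ be $(\rho,p)$-moment-sensitive on $P$. Branching Stars makes $O(sn^{1+\rho}\log n)$ comparisons and sketch evaluations. With probability at least $1-1/n$, it outputs an $(r,(c+1)r)$-two-hop spanner in which every near pair is joined by a path of at most two edges, one of them of length at most $cr$.*

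In particular, if $P$ contains a near pair, the algorithm finds a pair at distance at most $cr$.

The *size-capped variant* uses no leaders. It is given a bound $\Delta$ such that every point of $P$ has at most $\Delta$ points of $P$, itself included, within distance $cr$. It replaces Steps 1 and 2 by the following rule.

> If $|S|\le\Delta/\delta$, compare all pairs in $S$, output the near ones, and return. Otherwise set $S'=S$.

**Theorem 3.2.** *Let $\mathcal H$ be $(\rho,p)$-moment-sensitive on $P$. The size-capped variant makes $O(sn^{1+\rho}\Delta^{1-\rho}\log n)$ comparisons and sketch evaluations. With probability at least $1-1/n$, it outputs exactly the $r$-threshold graph.*

### 3.2 Moment-Sensitive Families

We begin with the hash functions that Stars already uses.

**Proposition 3.3 (Unmodified hash functions).** *Let $d$ be LSHable, let $\log_2\frac{2c}{2c-1}<\rho\le1$, and put $\gamma=2c(1-2^{-\rho})-1>0$. The concatenation of $\lceil\ln 54/(\gamma r)\rceil$ independent base hashes is $(\rho,p)$-moment-sensitive on every $P$, with $\ln(1/p)=O(1/\gamma)$.*

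Spherical caps do better. Given a map $\phi$ from $X$ to unit vectors, the *cap sketch* with threshold $\eta$ draws a standard Gaussian vector $g$. It sets $h(x)=1$ if $\langle g,\phi(x)\rangle\ge\eta$, and $h(x)=\bot$ otherwise.

**Proposition 3.4 (Caps).** *Let $0\le\beta<\alpha<1$. Suppose that $\langle\phi(x),\phi(y)\rangle$ is at least $\alpha$ for near pairs of $P$ and at most $\beta$ for far pairs. Let $\gamma>0$ satisfy*
$$\rho:=\frac{1-\alpha}{1+\alpha-2\beta}+\gamma\le1,$$
*and put $\xi=\gamma(1-\alpha)$. For a suitable $\eta$, the cap sketch is $(\rho,p)$-moment-sensitive on $P$, with $\ln(1/p)=O(\xi^{-1}\ln(2/\xi))$.*

For cosine similarity with thresholds $\alpha$ and $\beta$, this applies with $\phi$ the identity. The pairwise analysis of the same caps gives the exponent $\frac{1-\alpha}{1+\alpha}\cdot\frac{1+\beta}{1-\beta}$ [9], which is larger whenever $\beta>0$. For other distances we take $\phi$ to be a random feature map, as in [19, 9]. This gives our main result.

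**Theorem 3.5.** *Let $d$ be LSHable or the $\ell_1$ distance, with $a=1$, or let $d$ be the Euclidean distance, with $a=2$. Put*
$$\rho=\frac1{2c^a-1}.$$
*There is an oblivious sketch family such that, for every $n$-point set $P$, the following hold with probability $1-O(1/n)$.*

1. *Branching Stars outputs an $(r,(c+1)r)$-two-hop spanner, with the path guarantee of Theorem 3.1, using $n^{1+\rho+o(1)}$ comparisons and sketch evaluations.*
2. *The size-capped variant outputs the exact $r$-threshold graph, using $n^{1+\rho+o(1)}\Delta^{1-\rho}$ comparisons and sketch evaluations.*

*The $n^{o(1)}$ factor is $\exp(O(\log^{2/3}n\,(\log\log n)^{1/3}))$.*

*For LSHable $d$, both statements also hold with plain concatenations of the base hash as sketches, with $\rho=\log_2\frac{2c}{2c-1}$ and an $n^{o(1)}$ factor of $\exp(O(\sqrt{\log n}))$.*

### 3.3 Nearest Neighbor Graphs

Let $d_k(x)$ be the distance from $x$ to its $k$-th nearest neighbor. Following [1], define
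$$\mathcal A_{x,k}=\{y\in P: d(x,y)\le\max(d_k(x)/\epsilon,\,1/M)\}.$$
For a prescribed $k$, Stars uses $n^{1+O(\epsilon)}$ comparisons and reaches nearly $k$ members of $\mathcal A_{x,k}$ in two hops. Running Theorem 3.5 at every scale gives the following.

**Corollary 3.6.** *Let $d$ be LSHable and let $2\le M\le\mathrm{poly}(n)$. Fix $\epsilon\in(0,1/2)$ and $\gamma>0$. With oblivious sketches and $O(n^{1+\frac{\epsilon}{2-3\epsilon}+\gamma})$ comparisons, one can build a graph that has the following property with probability $1-O(\log n/n)$. For every $x$ and every $k$, all $k$ true nearest neighbors of $x$ are within two hops of $x$ in the subgraph induced by $\mathcal A_{x,k}$.*

### 3.4 Lower Bounds

A *flat scheme* with parameters $R$ and $W$ draws $R$ total orders of $X$, obliviously and with any joint distribution. It may compare two points only if, in one of these orders, fewer than $W$ points of $P$ lie between them. SortingLSH with window size $W$ is flat, whatever its oblivious keys. So is LSH with buckets split at random into pieces of size at most $W$.

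**Theorem 3.7.** *Fix $c'>c>1$. For Hamming distance, and likewise for Jaccard distance, there are $r>0$ and a distribution over $n$-point inputs with a marked pair $x,y$ such that the following hold.*

1. *With probability $1-o(1)$, the pair $x,y$ is near, all other pairs are far, and no third point is within $(c+1)r$ of both $x$ and $y$.*
2. *Every flat scheme that compares $x$ and $y$ with probability at least $1/2$ has*
$$R=\Omega\left(\frac1{\log n}\Big(\frac n{W+\log n}\Big)^{1/c'}\right).$$

*The same bound, with $W=2\ell$, holds for Stars with $R$ oblivious hash functions and $\ell$ random leaders per bucket.*

On these inputs $\Delta=2$, and every $(r,(c+1)r)$-two-hop spanner contains the edge $xy$. Flat schemes therefore need $nRW\ge n^{1+1/c-o(1)}$ for both tasks of Theorem 3.5. With a tuned key length, Stars attains the exponent $1/c$ for spanners (Appendix C.1). So branching is a polynomial improvement for every $c>1$.

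The standard hypercontractive argument [20, 6] shows that no oblivious family meets Definition 2.2 with a better exponent than caps do.

**Proposition 3.8.** *Fix $0<\rho<1/(2c-1)$. There is $r>0$ such that every family that is $(\rho,p)$-moment-sensitive on all of $\{0,1\}^D$, under normalized Hamming distance, has $p\le2^{-\Omega(D)}$.*

## 4 Implementation and Limitations

One level of the recursion consists of the two phases that Stars already has: grouping points by key, and scoring each group against its leaders. The proof of Theorem 3.1 shows that a run has $O(\log n)$ levels with high probability.

The features in Theorem 3.5 are computed once and have $\mathrm{polylog}(n)$ coordinates. After that, a cap is evaluated in $\mathrm{polylog}(n)$ time. Each feature costs $O(1+1/r)$ base hash evaluations in expectation for an LSHable distance, and one inner product for $\ell_1$ or $\ell_2$.

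The bounds are asymptotic, and we report no experiments. They concern total work, so they do not give a worst-case query time for near neighbor search. Spanner edges may have length $(c+1)r$ rather than $cr$. Finally, Proposition 3.8 limits our criterion, and is not a lower bound on the size of two-hop spanners.

# Appendix

Throughout, $q=1+\rho\in(1,2]$.

## A Proofs for Section 3.1

**Lemma A.1.** *Consider a call on a set $S$, in either variant. The expected sum of $|B|^q$ over the calls Branch$(B)$ that it makes directly is at most $|S|^q/2$.*

**Proof.** Let $m=|S|$ and $h\sim\mathcal H$. For a possibly random set $A\subseteq S$ independent of $h$, write
$$\|A\|=\Big(\mathbb E\sum_u|A\cap h^{-1}(u)|^q\Big)^{1/q}.$$
This quantity is monotone in $A$. By Minkowski's inequality it is subadditive under unions.

Call $x\in S$ *heavy* if at least $\delta m$ points of $S$, counting $x$, are within distance $cr$ of $x$. Call it *light* otherwise. Let $H$ and $L$ be the sets of heavy and light points.

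In Branching Stars, a heavy point lies in $S'$ with probability at most $(1-\delta)^s\le\kappa$. Hence
$$\|H\cap S'\|^q\le\mathbb E|H\cap S'|^q\le m^\rho\,\mathbb E|H\cap S'|\le\kappa m^q.$$
In the size-capped variant, a call that recurses has $\delta m>\Delta$. So $H$ is empty and the same bound holds.

Join two light points if they are within distance $cr$. Every closed neighborhood in this graph has fewer than $\delta m$ vertices. Greedy coloring therefore partitions $L$ into $K\le\delta m$ separated sets $T_1,\dots,T_K$. By (M2), $\|T_j\|\le\kappa^{1/q}|T_j|+|T_j|^{1/q}$. Summing and applying Hölder's inequality,
$$\|L\|\le\kappa^{1/q}m+K^{\rho/q}m^{1/q}\le\kappa^{1/q}m+\delta^{\rho/q}m=2\kappa^{1/q}m.$$

Thus $\|S'\|^q\le3^q\kappa m^q\le pm^q/6$. The call draws $b\le3/p$ sketches, which gives the claim. ∎

### Proof of Theorems 3.1 and 3.2

**Cost.** In one run, the executed calls satisfy $\sum|S|^q\le8n^q$. Each call evaluates at most $b|S|\le s|S|$ sketch values. It makes at most $s|S|$ comparisons in Branching Stars. In the size-capped variant it makes at most $(\Delta/\delta)^{1-\rho}|S|^q\le s\Delta^{1-\rho}|S|^q$ comparisons. Summing over the calls and the runs gives the stated bounds.

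**Termination.** Consider a run with the abort rule switched off. By Lemma A.1, the expected sum of $|S|^q$ over the calls at depth $j$ is at most $2^{-j}n^q$. So depth $j$ is reached with probability at most $2^{-j}n^q$. Also, by Markov's inequality, the abort rule would be triggered with probability at most $1/4$.

**Correctness.** Fix a near pair $x,y$. A call is *live* if its set contains both points. A live call is *resolving* if Step 2 removes $x$ or $y$ or, in the size-capped variant, if it compares all pairs.

A resolving call connects the pair as required. This is clear in the size-capped variant. In Branching Stars, say that $d(x,z)\le cr$ for a leader $z$. Then $d(y,z)\le(c+1)r$. So Step 1 creates the path $x,z,y$, or the edge $xy$ if $z\in\{x,y\}$.

For a live call on $S$, let $E_j$ be the event that its recursion has no resolving call at depth less than $j$ and no live call at depth $j$. Let $f_j$ be the maximum of $\Pr[E_j]$ over all such $S$. Then $f_0=0$.

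If $E_{j+1}$ occurs, then $x,y\in S'$. Moreover, each of the $b$ sketches either fails to put $x$ and $y$ in a common bucket, or produces a live call for which $E_j$ occurs. Given $S'$, these $b$ events are independent. So (M1) gives
$$f_{j+1}\le\big(1-p(1-f_j)\big)^b\le e^{-2(1-f_j)}.$$
By induction, $f_j\le1/2$ for all $j$. A run is almost surely finite, so it has no resolving call with probability at most $1/2$.

With the abort rule, each run therefore connects the pair with probability at least $1/4$. All runs fail with probability at most $(3/4)^{11\ln n}\le n^{-3}$. A union bound over the near pairs completes the proof, since by construction no edge is too long. ∎

## B Proofs for Sections 3.2 and 3.3

### B.1 Proof of Proposition 3.3

We need an inequality of the kind studied in [21].

**Lemma B.1.** *Let $\Lambda=2(1-2^{-\rho})$. Every probability vector $\pi$ satisfies*
$$1-\sum_u\pi_u^q\ge\Lambda\Big(1-\sum_u\pi_u^2\Big).$$

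**Proof.** The claim is trivial if some $\pi_u=1$. Otherwise, let $G(t)=(1-t^\rho)/(1-t)$ on $[0,1)$. This function is nonincreasing because $t^\rho$ is concave, and $G(1/2)=\Lambda$. The claim is equivalent to
$$\sum_u\pi_u(1-\pi_u)(G(\pi_u)-\Lambda)\ge0 .$$
This holds term by term if every $\pi_u\le1/2$.

Suppose that $\pi_1=w>1/2$. Every other entry is at most $1-w$, so it satisfies
$$(1-\pi_u)(G(\pi_u)-\Lambda)\ge w\,(G(1-w)-\Lambda).$$
The sum is thus at least its value for the vector $(w,1-w)$, and it suffices to treat that vector.

Put $w=(1+v)/2$. Then
$$w^q+(1-w)^q=2^{-\rho}\sum_{j\ge0}\binom q{2j}v^{2j}.$$
The coefficients are nonnegative for $1<q\le2$, and the right side equals 1 at $v=1$. Since $v^{2j}\le v^2$ for $j\ge1$, it is at most $2^{-\rho}+(1-2^{-\rho})v^2$. Therefore
$$1-w^q-(1-w)^q\ge\Lambda\,\frac{1-v^2}2=\Lambda\big(1-w^2-(1-w)^2\big).\qquad∎$$

Let $T$ be separated, with $m\ge1$ points. Split it into buckets $T_u$ with one base hash, and let $\pi_u=|T_u|/m$. Then $1-\sum\pi_u^2$ is the fraction of the $m^2$ ordered pairs that are split. Its expectation is at least $cr(1-1/m)$. By Lemma B.1,
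$$\mathbb E\sum_u|T_u|^q\le(1-\Lambda cr)m^q+\Lambda cr\,m^\rho\le(1-\Lambda cr)m^q+\Lambda cr\,m .$$
With $f(m)=m^q-m$, this says that $\mathbb E\sum_uf(|T_u|)\le(1-\Lambda cr)f(m)$.

Subsets of separated sets are separated, so we may iterate. Since $\Lambda c=1+\gamma$, after $\ell=\lceil\ln54/(\gamma r)\rceil$ hashes we have
$$\mathbb E\sum_u|T_u|^q\le(1-(1+\gamma)r)^\ell m^q+m.$$

Condition (M1) holds with $p=(1-r)^\ell$. Condition (M2) follows because
$$(1-(1+\gamma)r)^\ell\le p\,e^{-\gamma r\ell}\le p/54.$$
Finally, $r<1/c$ gives $\ln(1/p)\le\ell r/(1-r)=O(1/\gamma)$. ∎

### B.2 Proof of Proposition 3.4

We use Kahane's form of Slepian's inequality [22, Section 3.3].

> Let $V$ and $Y$ be centered Gaussian vectors in $\mathbb R^m$ with $\mathbb EV_i^2=\mathbb EY_i^2$ and $\mathbb EV_iV_j\le\mathbb EY_iY_j$ for all $i,j$. Let $f$ be smooth, with bounded first and second derivatives, and with $\partial_i\partial_jf\ge0$ for $i\ne j$. Then $\mathbb Ef(V)\le\mathbb Ef(Y)$.

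Let $\psi:\mathbb R\to[0,1]$ be a smooth nondecreasing approximation to the indicator of $[\eta,\infty)$. The inequality applies to $\psi(t_1)\psi(t_2)$, and to $(\zeta+\sum_i\psi(t_i))^q$ for $\zeta>0$. By bounded convergence, for Gaussian vectors with unit variances it also applies to
$$\mathbf 1[t_1\ge\eta,\ t_2\ge\eta]\qquad\text{and}\qquad\Big(\sum_i\mathbf 1[t_i\ge\eta]\Big)^q.$$
Below, $\eta\ge1$, and $Z,Z_1,Z_2,\dots$ are independent standard Gaussians.

**Near pairs.** By the inequality, it suffices to treat inner product exactly $\alpha$. The two projections then have the law of
$$\sqrt{\tfrac{1+\alpha}2}\,Z_1\pm\sqrt{\tfrac{1-\alpha}2}\,Z_2.$$
Both are at least $\eta$ if $|Z_2|\le1/\eta$ and $Z_1\ge u$, where $u=(\eta+1/\eta)\sqrt{2/(1+\alpha)}$.

The first event has probability at least $0.48/\eta$. The second has probability at least $e^{-u^2/2}/(2u\sqrt{2\pi})$. Also $u\le2\sqrt2\,\eta$ and $u^2/2\le\eta^2/(1+\alpha)+3$. So (M1) holds with
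$$p=10^{-3}\,\eta^{-2}\exp\Big(-\frac{\eta^2}{1+\alpha}\Big).$$

**Separated sets.** Let $T$ be separated, with $m$ points. The projections $\langle g,\phi(x)\rangle$ for $x\in T$ have unit variance and covariances at most $\beta$. So the $q$-th moment of the bucket size is at most $\mathbb EN^q$, where $N$ counts the indices $i\le m$ with $\sqrt\beta Z+\sqrt{1-\beta}Z_i\ge\eta$.

Given $Z$, the variable $N$ is binomial with $m$ trials and some success probability $\pi=\pi(Z)$. Size-biasing and Jensen's inequality give
$$\mathbb E[N^q\mid Z]=m\pi\,\mathbb E\big(1+\mathrm{Bin}(m-1,\pi)\big)^\rho\le m\pi(1+m\pi)^\rho\le m+m^q\pi^q.$$

For every $t\ge0$, the Chernoff bound gives $\pi\le\exp\big(-t(\eta-\sqrt\beta Z)+t^2(1-\beta)/2\big)$. Hence
$$\mathbb E\pi^q\le\exp\big(-qt\eta+qt^2(1+\beta\rho)/2\big).$$
Choosing $t=\eta/(1+\beta\rho)$,
$$\mathbb E\pi^q\le\exp\Big(-\frac{(1+\rho)\eta^2}{2(1+\beta\rho)}\Big).$$

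**Comparing the exponents.** We have
$$\frac{1+\rho}{2(1+\beta\rho)}-\frac1{1+\alpha}=\frac{\rho(1+\alpha-2\beta)-(1-\alpha)}{2(1+\beta\rho)(1+\alpha)}\ge\frac{\gamma(1+\alpha-2\beta)}8\ge\frac\xi8 .$$
Thus $\mathbb E\pi^q/p\le10^3\eta^2e^{-\xi\eta^2/8}$. This is at most $1/54$ when $\eta^2=C_0\xi^{-1}\ln(2/\xi)$ for a large absolute constant $C_0$. This proves (M2), and $\ln(1/p)=O(\eta^2)$. ∎

### B.3 Proof of Theorem 3.5

Let $\lambda=(\ln\ln n/\ln n)^{1/3}$, with $n$ large. We first construct an oblivious random map $\chi$ from $X$ to unit vectors such that
$$\mathbb E\langle\chi(x),\chi(y)\rangle=\exp\big(-\lambda(d(x,y)/r)^a\big).$$

- For an LSHable distance, concatenate a Poisson$(\lambda/r)$ number of independent base hashes. The resulting keys agree with probability $e^{-\lambda d(x,y)/r}$. Let $\chi(x)$ be a pairwise independent random sign of the key of $x$.
- For $\ell_a$, let $\chi(x)=(\cos\langle w,x\rangle,\sin\langle w,x\rangle)$. The coordinates of $w$ are independent, with characteristic function $e^{-\lambda|t/r|^a}$. They are Cauchy for $a=1$ and Gaussian for $a=2$.

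Let $\phi$ be the normalized concatenation of $O(\lambda^{-4}\log n)$ independent copies of $\chi$. By Hoeffding's inequality, with probability at least $1-1/n$, all inner products on $P$ are within $\lambda^2$ of their expectations. Condition on this event.

Proposition 3.4 now applies with $\alpha=e^{-\lambda}-\lambda^2$ and $\beta=e^{-c^a\lambda}+\lambda^2$. Since $1-\alpha=\lambda+O(\lambda^2)$ and $1-\beta=c^a\lambda+O(\lambda^2)$,
$$\frac{1-\alpha}{1+\alpha-2\beta}=\frac{1-\alpha}{2(1-\beta)-(1-\alpha)}=\frac1{2c^a-1}+O(\lambda).$$
Taking $\gamma=\lambda$ gives a moment-sensitive family with exponent $1/(2c^a-1)+O(\lambda)$ and with $\ln(1/p)=O(\lambda^{-2}\ln(1/\lambda))$.

The exponent is bounded away from zero, so $\ln s=O(1+\ln(1/p))$. Theorems 3.1 and 3.2 give the result, with overhead $\exp\big(O(\lambda\ln n+\lambda^{-2}\ln(1/\lambda))\big)$ as stated.

For the last assertion, use Proposition 3.3 with exponent $\log_2\frac{2c}{2c-1}+1/\sqrt{\ln n}$. Then $\gamma=\Theta(1/\sqrt{\ln n})$, and the overhead is $\exp(O(\sqrt{\ln n}))$. ∎

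### B.4 Proof of Corollary 3.6

Fix a small $\zeta>0$, and define $c>1$ by $c+1=1/(\epsilon(1+\zeta))$. Let $r_i=(1+\zeta)^i\epsilon/M$ for $i\ge0$. Take the union of the spanners of Theorem 3.5 for the $O(\log M)$ radii with $(c+1)r_i<1$, and add one star spanning $P$. As $\zeta\to0$, the exponent $1/(2c-1)$ tends to $\epsilon/(2-3\epsilon)$. This gives the bound on comparisons.

Let $d(x,y)\le d_k(x)$, and let $i$ be minimal with $r_i\ge d(x,y)$. Then
$$(c+1)r_i\le\max(d_k(x)/\epsilon,\,1/M).$$
If $(c+1)r_i<1$, spanner $i$ joins $x$ to $y$ directly or through a point within $(c+1)r_i$ of $x$. That point lies in $\mathcal A_{x,k}$. Otherwise $\mathcal A_{x,k}=P$, and the spanning star suffices. ∎

## C Proofs for Section 3.4

Let $\nu$ be the uniform measure on $\{0,1\}^D$. Let $T_t$ be the noise operator that flips each bit independently with probability $\sigma(t)=(1-e^{-t})/2$. It multiplies the Fourier coefficient of a set $J$ by $e^{-t|J|}$, so it is positive semidefinite.

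### C.1 Proof of Theorem 3.7

**The instance.** Assume for simplicity that $n=2m+2$. Since $\sigma(t)\sim t/2$ as $t\to0$, we can fix small $\tau,r>0$ with
$$\sigma(\tau)<r,\qquad cr<\sigma(c'\tau),\qquad(c+1)r<\sigma((c'+1)\tau).$$
Let $\nu_x$ be the law of a copy of $x$ with noise $c'\tau$. Draw $x\sim\nu$, and let $y$ be a copy of $x$ with noise $\tau$. Add $m$ independent points from $\nu_x$ and $m$ from $\nu_y$.

Take $D$ to be a large constant times $\log n$. By Hoeffding's inequality, with probability $1-o(1)$, every distance is within an arbitrarily small constant of its mean. The added points have mean distance at least $\sigma(c'\tau)$ from all other points, and $\sigma((c'+1)\tau)$ from one of $x,y$. This gives Part 1, and the points are then distinct.

For Jaccard distance, encode $x$ as the set $\{(i,x_i):i\le D\}$. Hamming distance $t$ becomes $2t/(1+t)\sim2t$, so the same construction works.

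**One order.** Fix a total order of the cube, and let $\varepsilon=(2W+16\ln n)/m$. Call distinct $x,y$ *thin* if the closed interval between them has measure at most $\varepsilon$ under both $\nu_x$ and $\nu_y$. If the pair is not thin, then by the Chernoff bound fewer than $W$ added points fall in that interval with probability at most $n^{-2}$.

We claim that
$$\Pr[x,y\text{ is thin}]\le D(2\varepsilon)^{1/c'}.\tag{1}$$

Use the order to identify the cube with $\{1,\dots,2^D\}$. For a dyadic interval $I$ with left half $I_0$ and right half $I_1$, define
$$A_I=\{x\in I_0:\nu_x([x,\max I_0])\le\varepsilon\},\qquad B_I=\{y\in I_1:\nu_y([\min I_1,y])\le\varepsilon\}.$$
If $x<y$ is thin and $I$ is the smallest dyadic interval containing both, then $x\in A_I$ and $y\in B_I$.

For $x\sim\nu$ and $z\sim\nu_x$, the pair $(x,z)$ is exchangeable. So, writing $A=A_I$,
$$\langle1_A,T_{c'\tau}1_A\rangle\le2\Pr[x,z\in A,\ x\le z]\le2\varepsilon\,\nu(A).$$
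As in [4], Hölder's inequality applied to the Fourier expansion gives
$$\langle1_A,T_\tau1_A\rangle\le\nu(A)^{1-1/c'}\langle1_A,T_{c'\tau}1_A\rangle^{1/c'}\le(2\varepsilon)^{1/c'}\nu(A).$$
The same bound holds for $B_I$. By the Cauchy–Schwarz inequality,
$$\Pr[x\in A_I,\ y\in B_I]=\langle1_{A_I},T_\tau1_{B_I}\rangle\le(2\varepsilon)^{1/c'}\,\nu(I)/2.$$
Summing over the $D$ levels of dyadic intervals, and over the two orders of $x$ and $y$, proves (1).

**All orders.** The orders are independent of the instance. So a flat scheme compares $x$ and $y$ with probability at most
$$o(1)+R\big(D(2\varepsilon)^{1/c'}+n^{-2}\big).$$
This proves Part 2.

**Random leaders.** In a bucket of $N\ge2$ points with $\ell$ random leaders, a given pair is compared with probability at most $\min(1,2\ell/N)$. If the bucket is ordered at random instead, fewer than $W$ points lie between the two with probability at least $\min(1,W/(N-1))$. Given the hash functions, the repetitions are independent in both procedures. So Stars compares $x$ and $y$ with no greater probability than a flat scheme with $W=2\ell$. ∎

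**The bound is attained.** Let $d$ be LSHable and $(c+1)r<1$. Concatenate the least number $j$ of base hashes for which $(1-r)^{cj}\le1/(4n)$. A near pair collides with probability at least $(1-r)^j=\Omega(n^{-1/c})$.

Condition on this collision. A point farther than $(c+1)r$ from one of the two endpoints joins their bucket with probability at most
$$\frac{(1-(c+1)r)^j}{(1-r)^j}\le(1-r)^{cj}\le\frac1{4n}.$$
So with probability at least $3/4$, any leader of the bucket is within $(c+1)r$ of both endpoints. Hence Stars builds the spanner with $O(n^{1/c}\log n)$ repetitions.

### C.2 Proof of Proposition 3.8

Let $t=\rho/(1+\rho)$, which is less than $1/(2c)$. Fix $r\in(t,1/(2c))$, and put
$$Q=\mathbb E\sum_u\nu(h^{-1}(u))^q.$$

Draw $x\sim\nu$, and flip each of its bits with probability $t$ to obtain $y$. The small-set expansion theorem [23, Chapter 9] states that every subset $F$ of the cube satisfies
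$$\Pr[x,y\in F]\le\nu(F)^{1/(1-t)}=\nu(F)^q.$$
For large $D$, the pair is near with probability at least $1/2$. So (M1) gives $Q\ge p/2$.

Now draw $m$ independent uniform points, and let $N_u$ count those in bucket $u$. By Jensen's inequality, $m^qQ\le\mathbb E\sum_uN_u^q$. Since $cr<1/2$, the points are distinct and separated except with probability $m^2\,2^{-\Omega(D)}$. When they are, we apply (M2). When they are not, we use $\sum_uN_u^q\le m^q$. This gives
$$p/2\le Q\le p/54+m^{-\rho}+m^2\,2^{-\Omega(D)}.$$
Taking $m=\lceil2^{\theta D}\rceil$ for a small constant $\theta>0$ completes the proof. ∎
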